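# Limits of quantum speedup in proper PAC learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum learner that can run the circuit preparing its examples, both forwards and backwards, can PAC learn any class of VC dimension $d$ with $\tilde O(d/\sqrt\epsilon)$ queries (Salmon, Strelchuk and Gur, 2024). That learner is improper. We determine how much of the speedup is available to proper learners. First, we show that for every $d\ge2$ proper learning takes $\Theta\big(\frac d\epsilon\log\frac1\epsilon\big)$ queries in the worst case, just as it does classically. As $\epsilon\to0$, quantum access saves at most a factor of $d/(d-1)$. Second, we use random counterexamples to show that the cost of high confidence does enjoy a quadratic speedup. Third, we show that for classes of bounded Littlestone dimension and dual Helly number $k$, the complexity for small $\epsilon$ is $\sqrt{k/\epsilon}$, up to factors polylogarithmic in $k$.

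## 1. Introduction

In PAC learning, a learner receives examples $(x,c(x))$, where $x$ is drawn from an unknown distribution $D$ and $c$ is an unknown member of a known class $\mathcal C$. With probability $1-\delta$, it must return a hypothesis of error at most $\epsilon$. The learner is *proper* if its hypothesis belongs to $\mathcal C$. Classically, properness costs little. For VC dimension $d$ and constant $\delta$, improper learners need $\Theta(d/\epsilon)$ examples (Hanneke, 2016), and proper learners need $\Theta\big(\frac d\epsilon\log\frac1\epsilon\big)$ in the worst case (Blumer et al., 1989; Bousquet et al., 2020).

Copies of the quantum example $\sum_x\sqrt{D(x)}\,|x,c(x)\rangle$ improve neither bound. Arunachalam and de Wolf (2018) proved this for improper learners. Nayak and Sinha (2024) proved it for proper learners, answering a question of Arunachalam et al. (2020).

The situation changes when the learner may query a unitary that prepares this state, along with its inverse. Salmon et al. (2024, Theorem 1.1) show that
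$$O\Big(\epsilon^{-1/2}\big(d+\log\tfrac1\delta\big)\log^9\tfrac1\epsilon\Big)$$
queries then suffice for every class, and Isogai et al. (2026) show that the inverse is essential. The hypothesis of Salmon et al. is a majority vote, which leaves open whether a proper learner can obtain the speedup. To our knowledge, the best bounds for proper learning in this model were their lower bound $\Omega(d/\sqrt\epsilon)$ and the classical upper bound.

There are two reasons to expect some speedup:

- If $D$ is known, an improper hypothesis can be replaced by the nearest concept, which at most doubles its error.
- The lower bound of Nayak and Sinha rests on coupon collecting. Amplitude amplification collects $n$ equally likely coupons with $O(\sum_{j\le n}\sqrt{n/j})=O(n)$ queries, so it removes the logarithm from that problem.

In Section 2 we show that, nevertheless, proper learning requires $(1-o(1))\frac{d-1}{\epsilon}\ln\frac1\epsilon$ queries. By Komlós et al. (1992), $(1+o(1))\frac d\epsilon\ln\frac1\epsilon$ classical examples suffice. Thus properness, which costs a logarithmic factor classically, costs a factor of about $1/\sqrt\epsilon$ in this model.

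In Section 3 we turn to the confidence parameter, which classically contributes $\frac1\epsilon\log\frac1\delta$. We give a proper learner for which it contributes $\frac1{\sqrt\epsilon}\log\frac1\delta$, times a factor $O((\log\log\frac1\delta)^2)$. Apart from that factor, which we do not know how to remove, our bounds agree to within constants for all $d\ge 2$, small $\epsilon$, and $\delta$. We also show that dimension one is an exception, with complexity $\Theta(1/\epsilon)$ at constant confidence.

In Section 4 we study individual classes. When the Littlestone dimension is bounded, the dual Helly number $k$ determines the complexity, which is about $\sqrt{k/\epsilon}$. This interpolates between the quadratic speedup for constant $k$ and its disappearance at $k\approx1/\epsilon$.

## 2. Proper learning and state preparation

Throughout, $X$ is finite, $\mathcal C\subseteq\{0,1\}^X$, and $\operatorname{err}(h)=D\{x:h(x)\ne c(x)\}$.

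**Definition 2.1.** An *oracle* for $(D,c)$ is a unitary $U$ such that
$$U|\mathrm{in}\rangle=\sum_x\sqrt{D(x)}\,|x,c(x)\rangle|g_x\rangle .$$
Here the $g_x$ are unit vectors in an auxiliary register, and $|\mathrm{in}\rangle$ is a known basis state orthogonal to the examples.[^1] The oracle is *clean* if there is no auxiliary register. A *query* applies $U$ or $U^{-1}$, possibly controlled.

Let $Q(\mathcal C,\epsilon,\delta)$ be the least worst-case number of queries with which a learner can return some $h\in\mathcal C$ with $\operatorname{err}(h)\le\epsilon$, with probability at least $1-\delta$, for every $D$, every $c\in\mathcal C$ and every oracle. Let $Q(d,\epsilon,\delta)$ be its supremum over classes of VC dimension at most $d$.

Only queries are counted. Salmon et al. work with clean oracles. Our upper bounds hold for all oracles, and our lower bounds on $Q(d,\epsilon,\delta)$ hold even if the oracle is promised to be clean.

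**Definition 2.2.** Let $D$ be a distribution on a finite set $Z$. Given an integer $M$ and *tables* $f_z:[M]\to[M]$ for $z\in Z$, put
$$|\psi\rangle=\sum_z\sqrt{D(z)}\,|z\rangle\otimes\frac1{\sqrt M}\sum_{i=1}^M|i,f_z(i)\rangle .$$
The *padded oracle* is $U_D=I-(|\mathrm{in}\rangle-|\psi\rangle)(\langle\mathrm{in}|-\langle\psi|)$. It exchanges $|\mathrm{in}\rangle$ and $|\psi\rangle$ and is its own inverse.

**Lemma 2.3.** Let $D_0,D_1,\dots,D_N$ be distributions on $Z$, where $D_0$ has full support. Suppose that $\rho_H:=D_H/D_0\le\kappa$ for all $H\in[N]$. Let $\lambda$ be the largest eigenvalue of the matrix
$$\Big(\mathbb E_{D_0}\big[(\rho_H-1)(\rho_{H'}-1)\big]\Big)_{H,H'\in[N]} .$$
Suppose that for every $M$ some $T$-query algorithm, given $U_{D_H}$, outputs $H$ with probability at least $2/3$, for all $H\in[N]$ and all tables. Then
$$\kappa^T\big(1+T\sqrt{2\lambda}\big)^2\ \ge\ \tfrac23N .$$

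Random padding was used by Nayak and Sinha (2024) for learners that receive copies. We hold the tables in superposition, as in Zhandry (2019), and run a hybrid argument in the style of Bennett et al. (1997). A direct hybrid argument is too weak, because the runs on $D_0$ and $D_H$ become far apart long before the learner can find $H$. We therefore compare the run on $D_H$ with the run on $D_0$ *reweighted by a likelihood ratio*. The reweighting commutes with preparing an example. It fails to commute with erasing one, but that error is small on average over $H$.

*Proof.* All $o(1)$ terms refer to $M\to\infty$, and they are uniform over algorithms. We may assume that the algorithm is unitary until a final projective measurement $(\Pi_H)$.

*Step 1: recording the examples.* Give each table entry $(z,i)$ a register $\mathbb C^M$, initially in the uniform superposition, and control the oracle on these registers. This produces the same output distribution as uniformly random tables.

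Let $P_{z,i}$ project register $(z,i)$ onto the uniform superposition, and let $n_z=\sum_i(I-P_{z,i})$. The operators $n_z$ commute and have nonnegative integer eigenvalues. We call $\sum_zn_z$ the *count*. It is initially zero.

Let $Y_{z,i}:|j\rangle\mapsto|j\rangle|j\rangle$ copy register $(z,i)$, and put
$$C_z=\frac1{\sqrt M}\sum_i|i\rangle\otimes Y_{z,i},\qquad V_D=\sum_z\sqrt{D(z)}\,|z\rangle\langle\mathrm{in}|\otimes C_z .$$
Then
$$U_D=I-|\mathrm{in}\rangle\langle\mathrm{in}|+V_D+V_D^*-V_DV_D^* .$$
Define $\hat C_z$, $\hat V_D$ and $\hat U_D$ by the same formulas, with $Y_{z,i}$ replaced by $(I-P_{z,i})Y_{z,i}P_{z,i}$. Both $\hat C_z$ and $\hat V_D$ have norm at most one. The operator $\hat C_z$ raises $n_z$ by exactly one and preserves the other $n_{z'}$.

Dropping subscripts, we have $Y-(I-P)YP=PYP+Y(I-P)$ and $\|PYP\|=M^{-1/2}$. So for a unit vector $v$ of count at most $t$,
$$\|(C_z-\hat C_z)v\|\le\frac1{\sqrt M}+\Big(\frac1M\sum_i\|(I-P_{z,i})v\|^2\Big)^{1/2}\le\frac{1+\sqrt t}{\sqrt M}.$$
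Both $C_z$ and $\hat C_z$ change the count by at most one, so their adjoints satisfy the same estimate with $t+1$ in place of $t$. Hence $U_D-\hat U_D$ has norm $o(1)$ on vectors of count at most $T$.

*Step 2: reweighting.* Abbreviate the subscripts $D_H$ and $D_0$ to $H$ and $0$. Define
$$\Gamma_H=\prod_z\rho_H(z)^{n_z/2},\qquad\text{with }0^0=1 .$$
This operator acts only on the tables, fixes the initial state, and preserves the count. Its norm is at most $\kappa^{T/2}$ on vectors of count at most $T$.

We have $\Gamma_H\hat C_z=\sqrt{\rho_H(z)}\,\hat C_z\Gamma_H$. This identity and its adjoint give
$$\hat V_H\Gamma_H=\Gamma_H\hat V_0,\qquad \hat V_H^*\Gamma_H-\Gamma_H\hat V_0^*=\Gamma_HB_H,$$
where
$$B_H=\sum_z\sqrt{D_0(z)}\,(\rho_H(z)-1)\,|\mathrm{in}\rangle\langle z|\otimes\hat C_z^* .$$
Consequently
$$\hat U_H\Gamma_H-\Gamma_H\hat U_0=(I-\hat V_H)\Gamma_HB_H. \tag{2.1}$$
On the range of $\Gamma_HB_H$ the query register is $|\mathrm{in}\rangle$, and $\hat V_H$ maps such vectors into the orthogonal subspace. So the factor $I-\hat V_H$ in (2.1) increases norms by at most $\sqrt2$.

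Given a vector $\Phi$, let $v_z=(|\mathrm{in}\rangle\langle z|\otimes\hat C_z^*)\Phi$. Then $\sum_z\|v_z\|^2\le\|\Phi\|^2$. The matrix $\big(\sqrt{D_0(z)}(\rho_H(z)-1)\big)_{H,z}$ has operator norm $\sqrt\lambda$, so
$$\sum_H\|B_H\Phi\|^2\le\lambda\|\Phi\|^2. \tag{2.2}$$

*Step 3: the hybrid argument.* Let $\Phi_H^t$ be the state after $t$ queries to $U_H$. Let $\Phi^t$ be the vector obtained by using $\hat U_0$ instead. It has count at most $t$, and by Step 1 its norm is $1+o(1)$. Put
$$e_t=\Big(\sum_H\|\Phi_H^t-\Gamma_H\Phi^t\|^2\Big)^{1/2},$$
so that $e_0=0$. The operations between queries commute with $\Gamma_H$ and do not change this quantity. For a query, write
$$U_H\Phi_H-\Gamma_H\hat U_0\Phi=U_H(\Phi_H-\Gamma_H\Phi)+(U_H-\hat U_H)\Gamma_H\Phi+(\hat U_H\Gamma_H-\Gamma_H\hat U_0)\Phi .$$
For a controlled query, the last two terms occur only on the part of $\Phi$ where the control is on. By Step 1, (2.1) and (2.2),
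$$e_{t+1}\le e_t+\kappa^{T/2}\sqrt{2\lambda}+o(1).$$
Finally, $\Pi_H$ commutes with $\Gamma_H$, and $\sum_H\|\Pi_H\Phi^T\|^2\le1+o(1)$. Therefore
$$\sqrt{2N/3}\le\Big(\sum_H\|\Pi_H\Phi_H^T\|^2\Big)^{1/2}\le\kappa^{T/2}\big(1+T\sqrt{2\lambda}\big)+o(1).$$
Letting $M\to\infty$ finishes the proof. ∎

**Theorem 2.4.** As $\epsilon\to0$ we have $Q(1,\epsilon,1/3)=\Omega(1/\epsilon)$ and, uniformly in $d\ge2$,
$$Q(d,\epsilon,1/3)\ \ge\ (1-o(1))\,\frac{d-1}{\epsilon}\ln\frac1\epsilon .$$
Both bounds hold for clean oracles.

The case $d=1$ is a relative of the lower bound for surjectivity of Beame and Machmouchi (2012).

*Proof.* Let $q$ be the largest prime below $1/\epsilon$. By the prime number theorem, $q=(1-o(1))/\epsilon$. Let $X=\mathbb F_q^{d-1}\times\mathbb F_q$. For each of the $N=q^d$ affine maps $H:\mathbb F_q^{d-1}\to\mathbb F_q$, let $A_H\subseteq X$ be its graph, and let $c_H$ be the indicator of $A_H$.

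The class $\{c_H\}$ has VC dimension at most $d$. Indeed, each condition $x\in A_H$ is a linear equation in the $d$ coefficients of $H$. If $d+1$ such equations have a common solution, then one of them follows from the others, so the corresponding points are not shattered.

Let $D_0$ be uniform on $X$, and let $D_H$ be uniform on $X\setminus A_H$. With distribution $D_H$ and target $c_H$, every label is zero, so we identify $Z=X\times\{0\}$ with $X$.

Two distinct graphs are either parallel, and hence disjoint, or independent under $D_0$. For $H'\neq H$, the error of $c_{H'}$ is therefore $1/(q-1)$ or $1/q$. Both exceed $\epsilon$, so a proper learner must identify $H$.

We have $\kappa=q/(q-1)$ and $\rho_H-1=-\kappa(\mathbf 1_{A_H}-1/q)$. The covariance matrix of the indicators is block diagonal, with one block for each parallel class. Each block is $q^{-1}I-q^{-2}\mathbf 1\mathbf 1^{\top}$. Hence $\lambda=q/(q-1)^2$. Writing $T=\tau(q-1)$, Lemma 2.3 gives
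$$e^{\tau}\big(q^{-1/2}+\sqrt2\,\tau\big)^2\ \ge\ \tfrac23\,q^{d-1}.$$
For $d=1$ this forces $\tau=\Omega(1)$. For $d\ge2$ it gives $\tau+2\ln(1+\sqrt2\tau)\ge(d-1)\ln q-\ln\frac32$, so $\tau\ge(1-o(1))(d-1)\ln q$.

To obtain clean oracles, replace $X$ by $X\times[M]^2$ and let the concepts ignore the new coordinates. The VC dimension does not change. The padded state has nonnegative amplitudes, so it is the clean example state of a distribution on the larger domain. Every concept has the same error as before. A bound of $T$ queries for all classes with clean oracles thus supplies the algorithms required by Lemma 2.3, for every $M$. ∎

## 3. Random counterexamples and high confidence

In this section $\delta\le1/3$ and $L=\ln(1/\delta)$.

Consider the class on two points $x_0,x_1$ whose two concepts vanish at $x_0$. Classically, it takes about $L/\epsilon$ examples to learn this class. With an oracle, one still needs about $L/\sqrt\epsilon$ queries. This is a routine use of the polynomial method; see Buhrman et al. (1999) and Liu and Wang (2026) for related small-error bounds.

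**Lemma 3.1.** For $\epsilon\le1/2$ and $L\ge8$, this class requires $\Omega(L/\sqrt\epsilon)$ queries, even with clean oracles.

*Proof.* Let $U_{b,\theta}$ be a fixed unitary sending $|\mathrm{in}\rangle$ to $|x_0,0\rangle$, followed by the rotation through angle $\theta$ from $|x_0,0\rangle$ towards $|x_1,b\rangle$. Let $p(\theta)$ be the probability that a $T$-query learner with this oracle outputs $h$ with $h(x_1)\ne b$. Since $U_{0,0}=U_{1,0}$, we may fix $b$ so that $p(0)\ge1/2$.

The function $p$ is a trigonometric polynomial of degree at most $2T$ with values in $[0,1]$. Bernstein's inequality gives $|p^{(n)}|\le(2T)^n$. Let $\theta_0=\arcsin\sqrt\epsilon$ and $n=\lfloor44T\theta_0\rfloor+1$. Interpolate $p$ at the nodes $\theta_0(1+j/n)$ for $1\le j\le n$. At these nodes $p\le\delta$.

At $0$, the interpolation error is at most $(4T\theta_0)^n/n!\le1/4$. The absolute values of the Lagrange coefficients at $0$ sum to at most
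$$\sum_{j=1}^n\frac{(2n)^{n-1}}{(j-1)!\,(n-j)!}\le(4e)^n .$$
Thus $1/4\le(4e)^n\delta$, which gives $T=\Omega(L/\theta_0)$. ∎

Our algorithms use the oracle only to draw classical examples and through the following fact. For a set $A$ of labeled examples, write $D(A)=D\{x:(x,c(x))\in A\}$.

**Fact 3.2** (Brassard et al., 2002; see also Salmon et al., 2024, Theorem 3.2). Let $A\subseteq X\times\{0,1\}$ be known to the learner.

1. For $0<\mu\le1$, a procedure $\mathrm{Sample}(A,\mu)$ makes $O(1/\sqrt\mu)$ queries and either fails or returns an example. Given that it does not fail, the example is distributed as $(x,c(x))$ conditioned on $A$. If $D(A)\ge\mu$, it fails with probability at most $1/2$.
2. With $O(\alpha^{-1}\log(1/\gamma))$ queries, one can estimate $\sqrt{D(A)}$ to within $\alpha$, except with probability $\gamma$.

When $A$ is the set on which a hypothesis errs, $\mathrm{Sample}$ returns a *random counterexample* in the sense of Angluin and Dohrn (2017). We now bound the number of such counterexamples that a consistent learner can receive after it has seen an ordinary sample.

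**Definition 3.3.** Let $\mathcal E$ be a family of subsets of $X$, each of mass at least $\epsilon$. The *avoidance game* begins by drawing $S\sim D^m$. In round $t$, a player who has seen all earlier draws chooses $E_t\in\mathcal E$ disjoint from $S\cup\{x_1,\dots,x_{t-1}\}$. Then $x_t$ is drawn from $D$ conditioned on $E_t$. The player *survives* if $R$ rounds are completed. The player may know $D$ and may be randomized.

**Lemma 3.4.** Suppose that $\mathcal E$ has at most $G$ traces on the support of $D$, and that $R\ge2$. For every integer $K\ge1$, the player survives with probability at most
$$G^Ke^{-mK\epsilon/2}+(2RG)^K2^{-R}.$$

*Proof.* Identify sets with their traces. Given a surviving play, scan the rounds from $R$ down to $1$. Mark round $t$ if at least half of the mass of $E_t$ lies outside the sets already marked.

If at least $K$ rounds are marked, then some $K$ members of $\mathcal E$ have a union of mass at least $K\epsilon/2$ that misses $S$. This has probability at most $G^Ke^{-mK\epsilon/2}$.

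Otherwise, the marked rounds and their sets form one of at most $(RG)^K$ patterns. Fix a pattern in advance, and let $F_t$ be the union of its sets with index greater than $t$. If the play produces this pattern, then in every unmarked round
$$D(F_t\mid E_t)>\tfrac12\quad\text{and}\quad x_t\notin F_t .$$
The second condition holds because later sets avoid $x_t$. Since $F_t$ is fixed, this event has probability at most $1/2$ given the past. So the pattern occurs with probability at most $2^{-(R-K)}$, and a union bound finishes the proof. ∎

**Theorem 3.5.** There is an absolute constant $K_0$ with the following property. Suppose that $\epsilon\le1/2$ and that $\mathcal E$ has VC dimension at most $d$, where $d\ge1$. If
$$R\ge K_0\,d\,\epsilon^{-1/2}\ln\tfrac1\epsilon\qquad\text{and}\qquad m=\lceil4R/\sqrt\epsilon\rceil,$$
then the player survives with probability at most $e^{-R/4}$.

The draws in the game are not exchangeable, so the usual double sampling argument does not apply. Instead we compare the game with the same game played on a random finite population.

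*Proof.* By fixing the player's coins, we may assume that the player is deterministic. Put $n=m+R\le6R/\sqrt\epsilon$ and $M=\lceil Bn/\epsilon^2\rceil$, where $B$ is a large absolute constant. Draw $W\sim D^M$, and let $D_W$ be its empirical distribution. Call $W$ *good* if $|D_W(E)-D(E)|\le\epsilon/10$ for all $E\in\mathcal E$.

Even if $n$ entries of $W$ are fixed arbitrarily, $W$ is good with probability at least $1/2$. Indeed, those entries change any empirical mass by at most $n/M\le\epsilon/20$. By VC uniform convergence, the remaining entries give accuracy $\epsilon/20$ with probability at least $1/2$.

Consider a surviving play with draws $y=(y_1,\dots,y_n)$, including the draws in $S$. Its probability is
$$p_D(y)=\frac{\prod_{i\le n}D(y_i)}{\prod_{t\le R}D(E_t)},$$
where the sets $E_t$ are determined by $y$. Expand $\prod_iD_W(y_i)$ as a sum over $n$-tuples of positions in $W$, and keep only the tuples of distinct positions. This gives
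$$\mathbb E_W\Big[\mathbf 1_{\rm good}\prod_iD_W(y_i)\Big]\ge\frac12\Big(1-\frac nM\Big)^n\prod_iD(y_i)\ge\frac12e^{-R/100}\prod_iD(y_i).$$
For good $W$ we have $\epsilon/2\le D_W(E)\le1.1\,D(E)$ for all $E\in\mathcal E$. Hence
$$p_D(y)\le2e^{R/100}(1.1)^R\;\mathbb E_W\big[\mathbf 1_{\rm good}\,p_{D_W}(y)\big].$$

Sum over surviving plays. Apply Lemma 3.4 to $D_W$, with $\epsilon/2$ in place of $\epsilon$, with $K=\lceil\epsilon^{-1/2}\rceil$, and with $G=(eM/d)^d$ from Sauer's lemma. Since $mK\epsilon/4\ge R$, the survival probability is at most
$$4e^{R/100}(0.55)^R(2RG)^K\le4(2RG)^Ke^{-R/2}.$$
The logarithm of $4(2RG)^K$ is $O\big(dK\log\frac R{d\epsilon}\big)$. This is at most $R/4$ when $K_0$ is large enough. ∎

### 3.1 The learning algorithm

The learner takes a classical sample and then repeatedly seeks a counterexample to a consistent concept. Theorem 3.5 will imply that at least half of the concepts it tries are accurate. To pick one out, we use a version of median elimination (Even-Dar et al., 2002; see also Grossman and Moshkovitz, 2016).

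**Lemma 3.6.** Suppose that at least half of the entries of a given list of concepts have error at most $\epsilon$. Then $O(L\log^2(2L)/\sqrt\epsilon)$ queries suffice to find an entry of error at most $4\epsilon$, except with probability $2\delta$.

*Proof.* Let $8^r$ be the least power of $8$ that is at least $8L$, and put $\alpha=\sqrt\epsilon/(2r)$. Draw $8^r$ entries independently. By Hoeffding's inequality, at least a quarter of them have $\sqrt{\operatorname{err}}\le\sqrt\epsilon$, except with probability $\delta$.

Now perform $r$ stages. In a stage with $J$ entries, estimate each $\sqrt{\operatorname{err}}$ independently to within $\alpha$, with failure probability $\gamma=e^{-16-32L/J}$. Keep the $J/8$ entries with the smallest estimates. The probability that at least $J/16$ estimates fail is at most $2^J\gamma^{J/16}\le\delta^2$.

Suppose that fewer fail, and that at least a quarter of the entries have $\sqrt{\operatorname{err}}\le s$. Then more than $J/8$ estimates are at most $s+\alpha$. So at least half of the entries kept have $\sqrt{\operatorname{err}}\le s+2\alpha$.

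By induction, the last remaining entry has $\sqrt{\operatorname{err}}\le2\sqrt\epsilon$, except with probability $\delta+r\delta^2\le2\delta$. Each stage costs $O(L/\alpha)$ queries. ∎

**Theorem 3.7.** There are absolute constants $a,b,\epsilon_0>0$ such that, for all $d\ge2$, $\epsilon\le\epsilon_0$ and $\delta\le1/3$,
$$a\Big(\frac d\epsilon\ln\frac1\epsilon+\frac L{\sqrt\epsilon}\Big)\ \le\ Q(d,\epsilon,\delta)\ \le\ b\Big(\frac d\epsilon\ln\frac1\epsilon+\frac{L\ln^2(2L)}{\sqrt\epsilon}\Big).$$

*Proof.* The lower bound follows from Theorem 2.4 and Lemma 3.1. When $L<8$, the first term dominates.

For the upper bound, let $R=\lceil K_0d\epsilon^{-1/2}\ln\frac1\epsilon+4L\rceil$, and draw $m=\lceil4R/\sqrt\epsilon\rceil$ classical examples. Then repeat the following $8R$ times. Choose $h\in\mathcal C$ consistent with all examples seen so far, append it to a list, and run $\mathrm{Sample}(\{(x,y):h(x)\ne y\},\epsilon)$. All of this costs $O(R/\sqrt\epsilon)$ queries.

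Call an iteration *bad* if $\operatorname{err}(h)\ge\epsilon$. The bad iterations in which $\mathrm{Sample}$ succeeds form a play of the avoidance game, with
$$\mathcal E=\big\{\{x:h(x)\ne c(x)\}:h\in\mathcal C,\ \operatorname{err}(h)\ge\epsilon\big\}.$$
Indeed, a player who knows the oracle can simulate everything else with private coins. This family has VC dimension at most $d$. By Theorem 3.5, fewer than $R$ bad iterations succeed, except with probability $\delta$.

Each bad iteration succeeds with conditional probability at least $1/2$. So the probability of having $4R$ bad iterations with fewer than $R$ successes among them is at most $e^{-R/2}\le\delta$.

Except with probability $2\delta$, at least half of the list therefore has error below $\epsilon$. Apply Lemma 3.6, and replace $\epsilon$ and $\delta$ by $\epsilon/4$ and $\delta/4$. ∎

### 3.2 Dimension one

Classically, the factor $\log\frac1\epsilon$ is already necessary for $d=1$. With an oracle it is not, so the coefficient $d-1$ in Theorem 2.4 reflects a real saving.

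**Theorem 3.8.** $Q(1,\epsilon,1/3)=\Theta(1/\epsilon)$.

*Proof.* The lower bound is part of Theorem 2.4. For the upper bound, it suffices to achieve error $2\epsilon$.

We first build a short list, using the tree structure of classes of dimension one (Ben-David, 2015). Fix $f\in\mathcal C$. Since no pair of points is shattered, any two of the sets $\{h\in\mathcal C:h(x)\ne f(x)\}$ are nested or disjoint. So we may order $\mathcal C$ as $h_1,h_2,\dots$ with all these sets intervals. Each point then changes label at most twice along the order.

Draw $m=\lceil18/\epsilon\rceil$ examples, and cut the order wherever a sampled point changes label. Let $\mathcal L_0$ contain the first concept of each piece, so that $|\mathcal L_0|\le2m+1$.

Write $c=h_j$. Let $i<j$ be the largest index such that the points changing label somewhere between $h_i$ and $h_j$ have mass greater than $\epsilon/6$. With probability at least $1-e^{-3}$, one of those points is sampled. The piece containing $c$ then starts after $h_i$, so its first concept $h^*$ has error at most $\epsilon/6$. If there is no such $i$, this conclusion is automatic.

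Now proceed in phases $t=0,1,\dots$, with $b_t=B(t+1)$ for a large constant $B$. Let $A_t$ be the set of labeled examples on which some member of $\mathcal L_t$ errs, and let $\mu_t=D(A_t)$.

1. Use Fact 3.2(2) to find $\hat\mu$ with $\max(\mu_t,\epsilon)\le\hat\mu\le2\max(\mu_t,\epsilon)$. If $\hat\mu\le2\epsilon$, output any member of $\mathcal L_t$.
2. Otherwise, draw $\lceil b_t\hat\mu/\epsilon\rceil$ examples by repeating $\mathrm{Sample}(A_t,\hat\mu/2)$. Let $\mathcal L_{t+1}$ contain the members of $\mathcal L_t$ that err on at most $b_t$ of them.
3. If $|\mathcal L_{t+1}|>|\mathcal L_t|/2$, output a random member of $\mathcal L_{t+1}$. If $\mathcal L_{t+1}$ is empty, abort.

There are $O(\log\frac1\epsilon)$ phases. So $O(1/\epsilon)$ queries make all the estimates correct with probability $0.99$. We analyze the run up to the first incorrect estimate.

In step 2, a concept of error $u$ has an expected number of mistakes between $b_tu/\epsilon$ and $3b_tu/\epsilon$. By Chernoff's bound, $h^*$ is discarded with probability at most $e^{-b_t/6}$. A concept of error $u>2\epsilon$ is kept with probability at most $e^{-b_tu/(8\epsilon)}$. So step 3 outputs a concept of error above $2\epsilon$ with probability at most $2e^{-b_t/4}$. For large $B$, the probabilities of discarding $h^*$ or giving such an output sum to less than $0.01$ over all phases.

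The same tail bound gives
$$\mathbb E\,\mu_{t+1}\le\mathbb E\sum_{h\in\mathcal L_{t+1}}\operatorname{err}(h)\le2\epsilon\cdot2^{-t}|\mathcal L_0|=O(2^{-t}),$$
where phases that are not reached contribute zero. Step 2 has expected cost $O(b_t\sqrt{\mu_t}/\epsilon)$. By Jensen's inequality, the total expected cost is $O(1/\epsilon)$. Aborting at ten times this bound adds at most $0.1$ to the failure probability, which stays below $1/3$. ∎

## 4. Littlestone dimension and the dual Helly number

We now ask how much speedup a given class allows. A set of labeled examples is *realizable* if some concept in $\mathcal C$ agrees with all of them.

**Definition 4.1** (Bousquet et al., 2020). The *dual Helly number* of $\mathcal C$ is the least $k$ such that every unrealizable set of labeled examples has an unrealizable subset of size at most $k$.

This is essentially the strong consistency dimension of Balcázar et al. (2002). Bousquet et al. show that it governs the logarithmic cost of properness in classical learning. Here its effect is polynomial.

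For $V\subseteq\mathcal C$ and $z=(x,y)$, let $V_z=\{h\in V:h(x)=y\}$ and $\bar z=(x,1-y)$. The *Littlestone dimension* (Littlestone, 1988) is defined recursively. The empty class has dimension $-1$, and nonempty classes have dimension at least $0$. For $r\ge0$, we have $\operatorname{Ldim}(V)\ge r+1$ exactly when, for some $z$, both $V_z$ and $V_{\bar z}$ have dimension at least $r$.

**Definition 4.2.** A nonempty class $V$ *opposes* $z$ if $\operatorname{Ldim}(V_z)<\operatorname{Ldim}(V)$.

By the recursion, $V$ opposes at least one of $z$ and $\bar z$.

**Theorem 4.3.** Let $\mathcal C$ have VC dimension $d$, Littlestone dimension $\ell$, and dual Helly number $k\ge3$. For $\epsilon\le1/(4k)$,
$$\Omega\Big(\sqrt{k/\epsilon}\Big)\ \le\ Q(\mathcal C,\epsilon,1/3)\ \le\ \ell\sqrt{dk/\epsilon}\cdot\operatorname{polylog}(k\ell).$$

Since $d\le\ell$, the bounds agree up to a polylogarithmic factor in $k$ when $\ell$ is bounded.[^2]

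The upper bound maintains a weighted family of subclasses, and splits them along small unrealizable sets. These ideas come from proper learning with equivalence queries (Chase and Freitag, 2020; Hanneke et al., 2021). Simulating those algorithms one counterexample at a time costs at least a factor $k$ in the bound. To obtain $\sqrt k$, we consider all the influential examples together. If their total mass is large, each one is cheap to find. If it is small, we can afford to sample them densely.

*Proof.* *Lower bound.* Take a minimal unrealizable set $\{z_1,\dots,z_k\}$. Its points are distinct, since $k\ge3$. Let $D_0$ give mass $2\epsilon$ to each of $z_1,\dots,z_{k-1}$, and the remaining mass to $z_k$. For $H<k$, let $D_H$ be $D_0$ conditioned on avoiding $z_H$. By minimality, the support of $D_H$ is realizable.

A concept with error at most $\epsilon$ under $D_H$ agrees with every $z_i$ with $i\ne H$. It must then disagree with $z_H$, so it determines $H$.

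Here $\rho_H-1=(2\epsilon-\mathbf 1_{z_H})/(1-2\epsilon)$. Since $\epsilon\le1/12$, we may take $\kappa=e^{3\epsilon}$, and $\lambda\le3\epsilon$. Lemma 2.3 gives
$$e^{3\epsilon T}\big(1+T\sqrt{6\epsilon}\big)^2\ge\tfrac23(k-1)\ge\tfrac49k .$$
If $T\le\eta\sqrt{k/\epsilon}$, the left side is at most $k\,e^{3\eta/2}(3^{-1/2}+\sqrt6\,\eta)^2$. This is less than $4k/9$ for a small absolute constant $\eta$.

*Upper bound.* It suffices to achieve error $2\epsilon$. Put $\Lambda=6k$ and $\Delta=k\epsilon/d$. Maintain a multiset of nonempty subclasses whose union contains $c$, starting with $\{\mathcal C\}$. Give a member $V$ the weight $\Lambda^{\operatorname{Ldim}(V)}$, and discard members that become empty. The total weight starts at $\Lambda^\ell$ and is always at least $1$.

At the start of an iteration, let $W$ be the total weight. Let $A$ be the set of labeled examples that are opposed by members of total weight at least $W/\Lambda$. Run $\mathrm{Sample}(A,\Delta)$ up to $\lceil\log_2(1/\gamma)\rceil$ times, where $\gamma$ is chosen below. There are two cases.

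*Case 1: an example $z$ is returned.* Replace each $V$ by $V_z$. The target remains covered, and the weight falls by at least $W/(2\Lambda)$.

*Case 2: every attempt fails.* If $D(A)\ge\Delta$, this case has probability at most $\gamma$. So assume that $\mu:=D(A)<\Delta$.

Find $\hat\mu$ with $\max(\mu,\epsilon)\le\hat\mu\le2\max(\mu,\epsilon)$, except with probability $\gamma$. If $\hat\mu\le2\epsilon$, let $S=\emptyset$. Otherwise, let $S$ consist of
$$O\Big(\frac{\hat\mu}\epsilon\Big(d\log\frac{\hat\mu}\epsilon+\log\frac1\gamma\Big)\Big)$$
examples obtained from $\mathrm{Sample}(A,\hat\mu/2)$. Except with probability $\gamma$, a constant multiple of this number of calls suffices. By the $\epsilon$-net theorem (Blumer et al., 1989), except with probability $\gamma$, every concept consistent with $S$ has error mass at most $2\epsilon$ inside $A$.

Let $B$ consist of $S$ together with all labeled examples outside $A$. If $B$ is realizable, output a concept that realizes it. All its errors lie in $A$, so its error is at most $2\epsilon$.

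Otherwise, choose an unrealizable set $\{z_1,\dots,z_j\}\subseteq B$ with $j\le k$, and make two updates.

- Replace each $V$ that opposes some $z\in S$ by $V_z$, for one such $z$. The replacements have total weight at most $W/\Lambda$. The unchanged members oppose nothing in $S$, and they oppose each example outside $A$ with weight below $W/\Lambda$. So each example in $B$ is now opposed by weight at most $2W/\Lambda$.
- Replace each member $V$ that opposes none of $z_1,\dots,z_j$ by the classes $V_{\bar z_1},\dots,V_{\bar z_j}$. These cover $V$, because no concept agrees with all the $z_i$. Each has smaller Littlestone dimension than $V$, because $V$ opposes every $\bar z_i$.

The target remains covered. The members left alone by the second update have weight at most $2kW/\Lambda$, and the new members have weight at most $kW/\Lambda$. So the total weight is now at most $W/2$.

It follows that Case 1 occurs $O(k\ell\log k)$ times and Case 2 occurs $O(\ell\log k)$ times. Take $1/\gamma$ to be a large constant multiple of $k\ell\log k$, so that the total failure probability is at most $1/3$.

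Up to factors polylogarithmic in $k\ell$, the initial attempts cost $1/\sqrt\Delta$ queries per iteration. Each occurrence of Case 2 costs a further $1/\sqrt\epsilon+d\sqrt\Delta/\epsilon$. Up to such factors, the total is
$$\frac{k\ell}{\sqrt\Delta}+\frac{\ell}{\sqrt\epsilon}+\frac{\ell d\sqrt\Delta}{\epsilon}=O\Big(\ell\sqrt{dk/\epsilon}\Big).$$
The learner aborts if it exceeds this budget, which happens only on a failure event already counted. ∎

[^1]: One may think of $|\mathrm{in}\rangle$ as the example at a dummy point of mass zero on which all concepts vanish. The learner may depend on the dimension of the auxiliary register, but its query bound may not.

[^2]: The lower bound uses the auxiliary register. As in Theorem 2.4, it holds for clean oracles once each point of $X$ is duplicated sufficiently many times. Duplication changes none of $d$, $\ell$ and $k$.
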